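\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Nodes}{\mathscr{V}}
\newcommand{\Edges}{\mathscr{E}}
\newcommand{\Ball}{\mathscr{B}}
\newcommand{\Stab}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\uA}{\underline{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Price of Locality in Distributed Identification of Stable Positive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
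\maketitle

\begin{abstract}
This paper asks on which networks a model can be identified accurately, and with guaranteed stability, in a number of communication rounds that does not grow with the network. We consider positive linear systems with scalar nodes and bounded coefficients on a known directed graph of bounded degree, observed through independently sampled transitions. An estimator may use $r$ rounds and shared randomness, and must return a stable positive model for every data set. The optimal worst-node mean-square error then has a floor that no amount of data removes. For every such graph we determine this floor, up to polynomial bounds and a factor of two in $r$, by one combinatorial quantity: the probability with which edges must be deleted to confine each strongly connected component to a ball of radius $r$. This characterizes the graph families that need only a size-independent number of rounds. The worst-case floor is $\Theta(r^{-4})$ on trees, $\Theta(r^{-1})$ on planar graphs, and $\Theta(\min\{1,r^{-1}\log N\})$ on graphs with at most $N$ nodes when $r\le\sqrt N$. On bidirected expanders it stays above a constant for order $\log N$ rounds.
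\end{abstract}

\section{Introduction}

A large dynamic network is most conveniently identified by its own nodes, each fitting one equation and exchanging messages with its neighbours. We study this process for positive linear networks
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t,\qquad A\ge0,
\end{equation}
where $x_t\in\R^N$ and the sparsity of $A$ is given by a directed graph. One would like an estimator that
\begin{enumerate}
\item always returns a stable positive model,
\item uses a number of communication rounds that does not depend on $N$,
\item is accurate for every stable positive system, given enough data.
\end{enumerate}

Any two of these properties are easy to obtain. The work of Revay, Umenberger and Manchester \cite{revay} suggests that all three might be compatible. Their convex model set represents all stable positive linear systems, as well as many nonlinear monotone ones. Their algorithm, an application of ADMM, communicates only along edges and returns a stable model whenever it is stopped. In experiments with traffic dynamics on random regular graphs, its parallel running time grows only like $N^{0.05}$.

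We ask \emph{for which graphs the three properties can hold together, for any algorithm, and how accuracy depends on the number of rounds}. The obstruction is that an unstable network can look, from each node, exactly like a stable one. Some node must then distort its estimate, and it makes the same distortion on the stable network that it cannot rule out. The technical problem is to find out how large this effect is on a given directed graph.

\subsection{Networked Identification with Stability Guarantees}

Subsystems of a network can be identified from nearby measurements \cite{haber,matni}, but the assembled model need not be stable. Centralized methods can enforce stability \cite{maciejowski,lacy}, and for positive systems linear certificates make this scalable \cite{rantzer,umenberger}. Distributed schemes for learning stable models are given in \cite{revay,ravasio}, and a distributed computation of Lyapunov certificates from data is given in \cite{malladi}. These works construct algorithms. The bias discussed in \cite{revay} is that of particular convex formulations. We know of no earlier bound on the error that stability and limited communication force on every estimator.

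\subsection{Limits of Local Information}

Our communication model, and the use of inputs that agree on a ball, come from distributed computing \cite{linial}. The nearest line of work in control is design with limited model information \cite{langbort,farokhi}, which bounds the closed-loop cost when each subcontroller is designed from part of the plant model. Here the cost is estimation error, and we follow its dependence on the communication radius.

\subsection{Graph Decompositions and Spectral Localization}

A low-diameter decomposition deletes few edges so that the remaining components have small diameter \cite{kpr,bartal}. Directed versions constrain only the strongly connected components \cite{bnw,bfhl}. We use a directed version in which distance is measured in the undirected communication graph.

For undirected graphs of bounded degree, the existence of uniformly good random decompositions is equivalent to Yu's Property A, and to the property that norms of finite-range operators can be approximated on bounded sets; see \cite{ctwy,sako} and \cite[Theorem 1]{elek}. This is the closest mathematical precedent, and our lower bound for bidirected graphs is a quantitative relative of it. Those results concern the operator norm, and their criterion ignores orientation. Stability concerns the spectral radius, for which orientation is decisive. Directed expansion has been related to eigenvalues of Eulerian reweightings in \cite{ltw}. We also pass to an Eulerian reweighting, but need one that survives the deletion of edges.

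\subsection{Contributions}

We work with scalar nodes, bounded degree and coefficients, independently sampled transitions, and the mean-square error at the worst node. In this setting we bound the infinite-data error of the best $r$-round estimator above and below by a single decomposition parameter, on every directed graph (Theorem \ref{thm:main}). We deduce exactly which graph families admit the three properties above (Corollary \ref{cor:families}), and obtain sharp rates for several classes (Theorem \ref{thm:rates}).

The general upper bound is a direct use of decompositions. The main work is the converse (Theorem \ref{thm:matrix}): a directed graph with no good decomposition carries a nonnegative matrix that has spectral radius at most one on every ball, yet is far from every stable nonnegative matrix.

\section{Preliminaries and Problem Setup}

\subsection*{Notation}
Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\succeq$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a finite set. Row $i$ of $A$ is $A_i$, the spectral radius is $\rho(A)$, and the principal submatrix on $S$ is $A[S]$. We put $s_+=\max\{s,0\}$ and, for edge weights $c$, $c(D)=\sum_{e\in D}c_e$.

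\subsection{Positive Systems on a Network}

Let $\G=(\Nodes,\Edges)$ be a directed graph on $N$ nodes with $\Edges\ne\emptyset$. An edge $e=(j,i)$ joins distinct nodes and lets the state of $j$ affect that of $i$. Each node meets at most $\Delta$ edges, counting both directions. The graph is \emph{bidirected} if the reverse of each edge is an edge. Distances, and the terms \emph{tree} and \emph{planar}, refer to the underlying simple undirected graph. The ball of radius $r$ about $v$ is $\Ball_r(v)$.

A matrix \emph{conforms} to $\G$ if $A_{ij}=0$ whenever $i\ne j$ and $(j,i)\notin\Edges$. Diagonal entries are always allowed. Define
\begin{align*}
\Stab&=\{A\ge0 : A\text{ conforms to }\G,\ \rho(A)<1\},\\
\Stab_1&=\{A\in\Stab : A_{ij}\le1\text{ for all }i,j\}.
\end{align*}
We use three standard facts about nonnegative matrices \cite{berman}. The spectral radius is an eigenvalue with a nonnegative eigenvector. It does not increase when entries are reduced or when one passes to a principal submatrix. Finally, $\rho(A)<1$ if and only if $z^\top A<z^\top$ for some $z>0$.

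\subsection{Data and Communication}

As in the consistency experiments of \cite{revay}, the data are $T$ independently sampled transitions
\begin{equation}\label{eq:data}
\tilde y_t=A\tilde x_t+\sigma\zeta_t,\qquad t=1,\dots,T.
\end{equation}
Here $\tilde x_t$ is uniform on $[0,1]^N$, $\zeta_t$ is an independent standard Gaussian vector, and $\sigma\ge0$ is fixed and known. Node $i$ holds $\tilde y^i_t$ and the vector $\breve x^i_t$ formed by its own state and the states of the nodes that affect it. Section \ref{sec:data} discusses other experiments.

\begin{definition}[Safe $r$-Round Estimator]
An estimator $\hat A$ uses $r$ rounds if each row $\hat A_i$ is a measurable function of the data held in $\Ball_r(i)$ and of a shared random seed, independent of the data. It is \emph{safe} if $\hat A\in\Stab$ for every data set and seed.
\end{definition}

The estimator may depend on the whole graph, and neither computation nor message length is restricted. For $\sigma>0$ the laws of the data under different matrices have the same null sets. Our lower bounds then hold even if $\hat A\in\Stab$ is required only almost surely under stable true systems.

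\subsection{Cuts}

\begin{definition}[Cut Probability]
A set $D\subseteq\Edges$ is an \emph{$r$-cut} if each strongly connected component of $(\Nodes,\Edges\setminus D)$ is contained in some ball $\Ball_r(v)$ of $\G$. The \emph{cut probability} is
\begin{equation}\label{eq:beta}
\beta_r(\G)=\min\ \max_{e\in\Edges}\Prob(e\in D),
\end{equation}
where the minimum is over distributions of a random $r$-cut $D$.
\end{definition}

The set $\Edges$ is always an $r$-cut. By the minimax theorem,
\begin{equation}\label{eq:dual}
\beta_r(\G)=\max_{c\ge0,\ c(\Edges)=1}\ \min_{r\text{-cuts }D}c(D).
\end{equation}

\subsection{Problem Statement}

We wish to determine the minimax error
\begin{equation}\label{eq:risk}
R_{r,T}(\G)=\inf_{\hat A}\ \sup_{A\in\Stab_1}\ \max_{i\in\Nodes}\ \Ex|\hat A_i-A_i|^2,
\end{equation}
where $\hat A$ ranges over safe $r$-round estimators, and in particular the \emph{error floor}
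\[
b_r(\G)=\inf_TR_{r,T}(\G)=\lim_{T\to\infty}R_{r,T}(\G).
\]
The floor is nonincreasing in $r$. If safety were dropped it would vanish already at $r=0$.

\section{Characterization of the Error Floor}

\subsection{Two-Sided Bounds}

Our main result compares the floor with the cut probability.

\begin{theorem}\label{thm:main}
Let $r\ge0$, $\beta=\beta_r(\G)$ and $\theta=\beta/(15\Delta)$.
\begin{enumerate}[(a)]
\item \textbf{Upper bound.} We have $b_{2r}(\G)\le\Delta\beta$. More precisely, if all balls of radius $2r$ have at most $K$ nodes and $T\ge2$, then
\[
R_{2r,T}(\G)\le\Delta\beta+C\,\frac{\log(KT)}{T},
\]
where $C$ depends only on $\Delta$ and $\sigma$.
\item \textbf{Lower bound.} If $\beta>0$, then
\[
b_r(\G)\ge\frac{\theta^5}{24\Delta^2\log(1/\theta)}.
\]
\item \textbf{Bidirected graphs.} If $\G$ is bidirected, then
\[
b_r(\G)\ge\frac{\theta^4}{18\Delta^2}.
\]
\end{enumerate}
\end{theorem}
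\begin{proof}
Part (a) is proved in Section \ref{sec:cutalg}. Parts (b) and (c) follow from Lemma \ref{lem:reduction} and Theorem \ref{thm:matrix} below.
\end{proof}

The powers of $\beta$ in (a) and (c) cannot be improved (Remark \ref{rem:sharp}). We do not know whether the power in (b) can be lowered to four. This gap does not affect the following consequence.

\begin{corollary}\label{cor:families}
Let $\mathcal F$ be a family of directed graphs with a common degree bound. Then
\[
\lim_{r\to\infty}\sup_{\G\in\mathcal F}b_r(\G)=0
\iff
\lim_{r\to\infty}\sup_{\G\in\mathcal F}\beta_r(\G)=0 .
\]
\end{corollary}
\begin{proof}
Apply (a) for one direction and (b) for the other.
\end{proof}

When these conditions hold, part (a) shows that the number of samples needed for a given accuracy is also independent of $N$, since one may take $K=(\Delta+1)^{2r}$.

\subsection{Locally Stable Matrices}

\begin{definition}[Local Stability]
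A conforming matrix $A$ with entries in $[0,1]$ is \emph{$r$-locally stable} if $\rho(A[\Ball_r(v)])\le1$ for every $v\in\Nodes$.
\end{definition}

\begin{lemma}\label{lem:reduction}
If $A$ is $r$-locally stable and $\mu$ is a probability vector on $\Nodes$, then
\[
b_r(\G)\ge\inf_{B\in\Stab}\sum_i\mu_i|B_i-A_i|^2 .
\]
\end{lemma}
\begin{proof}
Fix $T$, a safe $r$-round estimator with worst-case error $R$, and $\kappa\in(0,1)$. Generate the data \eqref{eq:data} from $\kappa A$, which may be unstable.

For a node $v$, let $A^{(v)}$ be $\kappa A$ with the rows outside $\Ball_r(v)$ set to zero. Then $\rho(A^{(v)})=\kappa\rho(A[\Ball_r(v)])<1$, so $A^{(v)}\in\Stab_1$. The data held in $\Ball_r(v)$ have the same law under $A^{(v)}$ and $\kappa A$. Hence $\Ex|\hat A_v-\kappa A_v|^2\le R$.

Average over $v$ with weights $\mu$. Since $\hat A\in\Stab$, we obtain $R\ge\inf_{B\in\Stab}\sum_v\mu_v|B_v-\kappa A_v|^2$. Let $\kappa\to1$, using continuity of the distance to a set.
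\end{proof}

\begin{theorem}\label{thm:matrix}
Suppose $\beta_r(\G)>0$ and put $\theta=\beta_r(\G)/(15\Delta)$. There are an $r$-locally stable matrix $A$ and a probability vector $\mu$ such that every $B\in\Stab$ satisfies
\[
\sum_i\mu_i|B_i-A_i|^2\ge\frac{\theta^5}{24\Delta^2\log(1/\theta)}.
\]
If $\G$ is bidirected, then $A$ can be chosen symmetric and the right side replaced by $\theta^4/(18\Delta^2)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:matrix}.
\end{proof}

Up to a diagonal change of coordinates, the matrix $A$ transports mass along a circulation and adds a little growth at the nodes. If there is no cheap cut, growth can be added while keeping it below the leakage out of every ball. Nothing leaks out of the whole graph, so $A$ is unstable.

On a directed graph this instability may be fragile. For example, if all edges run between consecutive layers arranged in a long ring, deleting one layer destroys every circulation. We therefore construct a circulation that is robust to deletions, by minimizing a penalized energy over approximate topological orders. The order is then used in a one-way rounding argument to prove that the leakage is large.

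\section{Distributed Estimators}

\subsection{Local Estimates from Below}

Stability of a nonnegative matrix is preserved when entries decrease, so we begin with a deliberate underestimate. Let
\[
\Sigma_i=\Ex[\breve x^i_t(\breve x^i_t)^\top]=\tfrac1{12}I+\tfrac14\bm1\bm1^\top .
\]
Without communicating, node $i$ estimates the free entries of its row by
$\bar A_i=T^{-1}\sum_t\tilde y^i_t(\breve x^i_t)^\top\Sigma_i^{-1}$.
For $A\in\Stab_1$, each entry is an average of independent unbiased sub-Gaussian variables. Hence
\[
\Prob(|\bar A_{ij}-A_{ij}|>\eta)\le2\exp(-T\eta^2/C_0),
\]
where $C_0$ depends only on $\Delta$ and $\sigma$.

Choose $\eta^2=C_0\log(2(\Delta+1)KT)/T$. Let $\uA$ be the conforming matrix whose free entries are the projections of $\bar A_{ij}-\eta$ onto $[0,1]$. For any fixed set $S$ of at most $K$ nodes, a union bound shows that, with probability at least $1-1/T$,
\begin{equation}\label{eq:below}
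A_{ij}-2\eta\le\uA_{ij}\le A_{ij}\qquad(i\in S,\ j\in\Nodes).
\end{equation}

\subsection{Estimation by Cutting}\label{sec:cutalg}

\begin{algorithm}
\SetAlgoLined
\KwResult{$\hat A\in\Stab$}
Use the shared seed to draw an $r$-cut $D$\;
\For{each node $i$, in parallel}{
Let $S$ be the strongly connected component of $i$ in $(\Nodes,\Edges\setminus D)$\;
Collect $\uA[S]$\;
\eIf{$\rho(\uA[S])<1$}{
Return $\uA_i$ with its entries on $D$ set to zero\;
}{
Return the zero row\;
}
}
\caption{Safe estimation in $2r$ rounds}\label{alg:cut}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Run Algorithm \ref{alg:cut} with a distribution attaining \eqref{eq:beta}. Nodes in the same component are at distance at most $2r$, so $2r$ rounds suffice. When the components are ordered topologically, $\hat A$ is block triangular with stable diagonal blocks. The estimator is therefore safe.

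Let $A\in\Stab_1$, fix $i$, and condition on $D$. On the event \eqref{eq:below} we have $\rho(\uA[S])\le\rho(A)<1$. Then $|\hat A_i-A_i|^2$ is at most $4(\Delta+1)\eta^2$ plus the number of edges of $D$ entering $i$. Off this event it is at most $\Delta+1$. Thus
\[
\Ex|\hat A_i-A_i|^2\le\Delta\beta+4(\Delta+1)\eta^2+(\Delta+1)/T.\qedhere
\]
\end{proof}

\subsection{Estimation by Shrinking}

On a tree it is much better to shrink every entry slightly than to delete a few.

\begin{proposition}\label{prop:tree}
Let $\G$ be a tree. Let node $i$ return $\cos(\pi/(r+2))\uA_i$ if $\rho(\uA[\Ball_{2r}(i)])<1$, and zero otherwise. This estimator is safe, and
\[
b_{2r}(\G)\le\frac{(\Delta+1)\pi^4}{4(r+2)^4}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

\section{Sharp Rates for Classes of Networks}

Long directed cycles give lower bounds that match Algorithm \ref{alg:cut}.

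\begin{proposition}\label{prop:cycles}
Let $\emptyset\ne H\subseteq\Edges$ and let $U$ be the set of endpoints of its edges. Suppose no directed cycle of $H$ lies in a ball of radius $r$, and every node set meeting all directed cycles of $H$ has at least $\tau$ elements. Then $b_r(\G)\ge\tau/(16|U|)$.
\end{proposition}
\begin{proof}
Let $A$ have diagonal entries $1/2$, entries $1$ on $H$, and zeros elsewhere. Its restriction to any ball is triangular after reordering, and has spectral radius $1/2$.

Let $B\in\Stab$. Suppose $|B_i-A_i|\le1/4$ at every node of some directed cycle of $H$. The restriction of $B$ to that cycle then dominates $\frac14I+\frac34P$ for a permutation matrix $P$, which contradicts $\rho(B)<1$. So at least $\tau$ nodes of $U$ have $|B_i-A_i|>1/4$. Apply Lemma \ref{lem:reduction} with $\mu$ uniform on $U$.
\end{proof}

The true systems that witness this bound have spectral radius at most $1/2$.

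\begin{theorem}\label{thm:rates}
Fix $\Delta\ge6$ and let $r\ge1$. All graphs below obey the degree bound $\Delta$, and implied constants depend only on $\Delta$.
\begin{enumerate}[(a)]
\item Over \textbf{trees}, $\sup b_r(\G)=\Theta(r^{-4})$.
\item Over \textbf{planar graphs}, $\sup b_r(\G)=\Theta(r^{-1})$.
\item Over \textbf{all graphs} with at most $N$ nodes, for $N$ sufficiently large and $r\le\sqrt N$,
\[
\sup b_r(\G)=\Theta\big(\min\{1,r^{-1}\log N\}\big).
\]
\item Let $\G$ be a \textbf{bidirected expander}, meaning that for some $h>0$ at least $h|S|$ edges leave each set $S$ with $|S|\le N/2$. Then $b_r(\G)=\Omega(h^4)$ for $r\le\log_\Delta(N/2)$, whereas $b_r(\G)=0$ for some $r=O(h^{-1}\log N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

\begin{remark}\label{rem:sharp}
The proof shows that the bidirected path on $2r+2$ nodes has $\beta_r=\Theta(1/r)$ and $b_r=\Theta(\beta_r^4)$. It also shows that the bidirected ring on $4r+2$ nodes has $\beta_r=\Theta(1/r)$ and $b_{2r}=\Theta(\beta_r)$. Thus $\beta_r$ alone cannot locate the floor of a bidirected graph more closely than Theorem \ref{thm:main} does, apart from constants.
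\end{remark}

\section{Discussion}

\subsection{Consequences for Distributed Convex Optimization}

For linear models with scalar nodes, the algorithm of \cite{revay} with monotonicity and contraction constraints, stopped after a prescribed number $k$ of iterations, is a safe estimator with $O(k)$ rounds. All our lower bounds apply to it, whatever its tuning and whichever local loss is used.

The nonlinear scalability experiments in \cite{revay} use planar triangulations and random $4$-regular graphs. The latter are expanders with high probability \cite{bollobas}. With edges taken in both directions, these two families lie on opposite sides of Corollary \ref{cor:families}. On the first, $O(1/\epsilon)$ rounds give a floor of at most $\epsilon$ at any size. On the second, a sufficiently small fixed error requires order $\log N$ rounds. Orientation matters here, since an acyclically oriented expander has $\beta_0=b_0=0$.

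These are worst-case statements and do not conflict with the observed running times. Systems with short transients are easy on every graph. Let node $i$ return $\uA_i$ if $(\uA^{r+1}\bm1)_i<1$, and zero otherwise. This takes $r$ rounds. It is safe because $z=\sum_{k=0}^r\uA^k\bm1$ is positive and satisfies $\hat Az<z$. By \eqref{eq:below}, its error tends to zero for every $A\in\Stab_1$ with $A^{r+1}\bm1<\bm1$.

\subsection{Other Experiments}\label{sec:data}

The lower bounds use only one feature of \eqref{eq:data}: the law of the data in a ball is determined by the rows of $A$ in that ball. In particular, they hold without noise. Suppose instead that one records trajectories of length $\ell$, with initial states, additive inputs and noise chosen independently of $A$. The data in $\Ball_r(v)$ then depend only on rows in $\Ball_{r+\ell}(v)$, so the lower bounds hold with $r+\ell$ in place of $r$.

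They can fail for long, designed experiments, because the plant itself carries information. If the steady state $\bar x=A\bar x+\bm1$ is measured exactly, node $i$ can impose $\hat A_i\ge0$ and $\hat A_i\bar x\le\bar x_i-1$ without further communication. These constraints guarantee stability and admit the true system. In this case the plant has computed the certificate while settling.

\subsection{Other Model Sets and Error Criteria}

The lower bounds extend to signed estimates with a stable matrix of absolute values, since taking absolute values does not increase the error. They also apply to nonlinear estimators with values in the monotone contracting model set of \cite{revay}, for scalar nodes, if error is measured on the Jacobian at the origin. That Jacobian belongs to $\Stab$ and so is itself a safe estimator.

We make no claim for signed estimates that are merely Schur stable, or for the error averaged over the nodes of one true system. Algorithm \ref{alg:cut} needs the topology and a shared seed, and we have not studied the cost of computing an optimal distribution in \eqref{eq:beta}.

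\section{Conclusion}

For positive linear networks of bounded degree observed through sampled transitions, guaranteed stability and local communication together can impose an error floor. The floor can be made uniformly small on a family of graphs exactly when sparse random edge deletions confine feedback to bounded balls. Its worst-case decay is quartic in the number of rounds on trees and linear on planar graphs, while bidirected expanders need logarithmically many rounds. It remains open whether the fourth-power lower bound holds on all directed graphs.

\appendix

\subsection{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

Put $\beta=\beta_r(\G)$ and $\lambda=\frac12\log(1/\theta)$. Since $\theta\le1/15$, we have $\lambda\ge1$. In formulas involving an edge $e$, its endpoints are always named by $e=(j,i)$. A \emph{circulation} is a nonnegative edge function whose inflow and outflow agree at each node.

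Let $c^*$ attain the maximum in \eqref{eq:dual}, and define positive weights
\[
m_i=\frac13\Big(\frac1N+\sum_{e\text{ meets }i}c^*_e\Big),\qquad c_e=\min\{m_i,m_j\}.
\]
Then $\sum_im_i=1$ and $c^*_e/3\le c_e\le(m_i+m_j)/2$. Consequently
\begin{equation}\label{eq:weights}
c(\Edges)\le\Delta/2,\qquad c(D)\ge\beta/3=5\theta\Delta
\end{equation}
for every $r$-cut $D$.

We use the scalar functions
\[
\omega(s)=\frac{\theta}{\theta+(\ee^{-s}-1)_+},\qquad
\chi(s)=\int_{-\infty}^s\omega(s')\,ds'.
\]
For $s\ge0$ we have $\omega(s)=1$. For $s\le0$,
\begin{equation}\label{eq:omega}
\omega(s)=\frac{\theta\ee^s}{1-(1-\theta)\ee^s},\qquad |s|\,\omega(s)\le\theta .
\end{equation}
It follows that $0<\omega\le1$ and
\begin{equation}\label{eq:gauge}
\theta\le\omega(s)\ee^{-s}\le1\qquad(s\le\lambda).
\end{equation}
The function $\chi$ is positive and continuously differentiable, tends to zero at $-\infty$, and satisfies
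\begin{equation}\label{eq:chi}
\chi(s)\ge s_+,\qquad\chi(0)=\frac{\theta\log(1/\theta)}{1-\theta}\le4\lambda\theta .
\end{equation}
By \eqref{eq:omega}, $0\le(\log\omega)'\le1/\theta$ away from zero. Thus $\omega(s+\theta u)$ is at most $\omega(s)\ee^u$ for $u\ge0$, and at least $\omega(s)\ee^u$ for $u\le0$. Integrating in $u$ gives
\begin{equation}\label{eq:step}
\chi(s+\theta u)-\chi(s)\le\theta\,\omega(s)(\ee^u-1)\qquad(s,u\in\R).
\end{equation}

The first lemma constructs the robust circulation. Obtaining a circulation from the stationarity of an energy is the idea behind matrix balancing \cite{eaves}. The choice of $\chi$ and the penalty for deleted edges give the additional properties that we need.

\begin{lemma}\label{lem:circulation}
There are disjoint sets $D_0,H\subseteq\Edges$ and a vector $\psi\in\R^N$ such that, with $s_e=\psi_i-\psi_j$ and $f_e=c_e\omega(s_e)$ for $e\in H$:
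\begin{enumerate}[(i)]
\item $c(D_0)\le2\theta\Delta$, and every directed cycle avoiding $D_0$ lies in $H$;
\item $f$ is a circulation on $H$;
\item $s_e\le\lambda$ on $H$, and $\sum_{e\in H}c_e(s_e)_+\le\theta\Delta/2$;
\item for every $D\subseteq H$ and $\varphi\in\R^N$,
\[
\sum_{e\in H\setminus D}f_e\big(\ee^{\varphi_i-\varphi_j}-1\big)\ge-\frac\lambda\theta\,c(D).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq\Edges$ define
\[
\Phi(J)=\inf_{\psi\in\R^N}\sum_{e\in J}c_e\,\chi(\psi_i-\psi_j).
\]
Choose $D_0$ to minimize $\Phi(\Edges\setminus D_0)+\lambda c(D_0)$. Let $H$ consist of the edges that lie on directed cycles of $\Edges\setminus D_0$. Comparison with the empty set and $\psi=0$ gives $\lambda c(D_0)\le\chi(0)c(\Edges)\le2\lambda\theta\Delta$. This proves (i).

The edges of $\Edges\setminus(D_0\cup H)$ join different strongly connected components of $(\Nodes,\Edges\setminus D_0)$. There is a function that is constant on each component and strictly decreases along these edges. Adding large multiples of it to $\psi$ sends their contributions to zero and changes nothing on $H$. Hence $\Phi(\Edges\setminus(D_0\cup D))=\Phi(H\setminus D)$ for every $D\subseteq H$. Minimality of $D_0$ now gives
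\begin{equation}\label{eq:robust}
\Phi(H\setminus D)\ge\Phi(H)-\lambda c(D).
\end{equation}

The infimum $\Phi(H)$ is attained. Indeed, on a sublevel set all $s_e$, $e\in H$, are bounded above by \eqref{eq:chi}. They are then bounded below, because each lies on a cycle of $H$ along which they sum to zero. Moreover, the possible vectors $(s_e)_{e\in H}$ form a closed subspace. Let $\psi$ be a minimizer. The derivative of the energy with respect to $\psi_v$ is the inflow minus the outflow of $f$ at $v$, which proves (ii).

For $e\in H$ we have $\Phi(H\setminus\{e\})\le\Phi(H)-c_e\chi(s_e)$. Together with \eqref{eq:robust} this gives $s_e\le\chi(s_e)\le\lambda$. Since $f$ is a circulation, $\sum_{e\in H}f_es_e=0$. By \eqref{eq:omega},
\[
\sum_{e\in H}c_e(s_e)_+=\sum_{e\in H:\,s_e<0}c_e\,\omega(s_e)|s_e|\le\theta c(H),
\]
which proves (iii).

Finally, apply \eqref{eq:step} with $s=s_e$ and $u=\varphi_i-\varphi_j$, multiply by $c_e$, and sum over $H\setminus D$. This shows that $\theta$ times the left side of (iv) is at least $\Phi(H\setminus D)-\Phi(H)$. Now use \eqref{eq:robust}.
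\end{proof}

The second lemma is a one-way version of correlated sampling \cite{kt}. It deletes an edge between two clusters only if that edge points backwards in a random order.

\begin{lemma}\label{lem:rounding}
Let $H\subseteq\Edges$, $\psi\in\R^N$ and $s_e=\psi_i-\psi_j$. For each node $i$, let $\xi_i\in\R^{\Nodes}$ be a unit vector with $\xi_i(v)=0$ unless $i\in\Ball_r(v)$. There is a random set $D_1\subseteq H$ such that every strongly connected component of $(\Nodes,H\setminus D_1)$ lies in a ball of radius $r$ and, for $e\in H$,
\[
\Prob(e\in D_1)\le\theta+(s_e)_++\frac{\omega(s_e)}\theta|\xi_i-\xi_j|^2 .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the product of counting measure and Lebesgue measure on $\Nodes\times(0,\infty)$. Put
\[
W_i=\{(v,w):0<w<\ee^{\psi_i}\xi_i(v)^2\},
\]
so that $\nu(W_i)=\ee^{\psi_i}$. Draw independent uniform points from $\bigcup_iW_i$, and let $n_i$ be the index of the first point in $W_i$. Define $D_1=\{(j,i)\in H:n_i<n_j\}$.

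The index does not decrease along the remaining edges, so it is constant on each strongly connected component. All nodes of that component share one point $(v,w)$, and hence lie in $\Ball_r(v)$.

Fix an edge and write $s=s_e$, $x=\xi_i$, $y=\xi_j$. Considering the first point in $W_i\cup W_j$ gives
\[
\Prob(e\in D_1)=\frac{\nu(W_i\setminus W_j)}{\nu(W_i\cup W_j)}
\le\frac{\sum_v(\ee^sx_v^2-y_v^2)_+}{\max\{1,\ee^s\}} .
\]
For $0<k<1$ we have $kx_v^2-y_v^2\le\frac k{1-k}(x_v-y_v)^2$, because the difference of the two sides is $(kx_v-y_v)^2/(1-k)$. If $s\le0$, take $k=(1-\theta)\ee^s$ and use \eqref{eq:omega} to obtain
\begin{equation}\label{eq:pointwise}
(\ee^sx_v^2-y_v^2)_+\le\theta x_v^2+\frac{\omega(s)}\theta(x_v-y_v)^2 .
\end{equation}
If $s>0$, use $(x_v^2-\ee^{-s}y_v^2)_+\le(x_v^2-y_v^2)_++sy_v^2$ and apply \eqref{eq:pointwise} at zero. In both cases, summing over $v$ finishes the proof.
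\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
For the general bound, take $D_0,H,\psi$ from Lemma \ref{lem:circulation}. For the bidirected bound, take $D_0=\emptyset$, $H=\Edges$ and $\psi=0$. Then $f=c$, and (i)--(iii) hold because opposite edges have equal weights. Property (iv) will be used only for the general bound.

\textit{Room for growth.} Let $F_{ij}=f_e$ for $e\in H$, with all other entries zero. Let $d_i$ be the common inflow and outflow at $i$, so that $d_i\le\Delta m_i/2$ and $\sum_id_i=f(H)$. The matrix $L=\diag(d)-(F+F^\top)/2$ satisfies
\[
x^\top Lx=\tfrac12\sum_{e\in H}f_e(x_i-x_j)^2 .
\]
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \sum_v\tr(LX_v)\quad\text{s.t.}\quad\sum_v(X_v)_{ii}\ge1\ \ \forall i,
\end{equation}
where $X_v\succeq0$ is indexed by $\Ball_r(v)$ and extended by zero.

Take any feasible point, and put $y_i(v)=\sqrt{(X_v)_{ii}}$ and $\xi_i=y_i/|y_i|$. As $|y_i|\ge1$, the vector $\xi_i$ is the projection of $y_i$ onto the unit ball, so $|\xi_i-\xi_j|\le|y_i-y_j|$. Also $(X_v)_{ij}\le y_i(v)y_j(v)$. The objective is therefore at least
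\[
Q=\tfrac12\sum_{e\in H}f_e|\xi_i-\xi_j|^2 .
\]
Apply Lemma \ref{lem:rounding}. By (i), $D_0\cup D_1$ is an $r$-cut. Using \eqref{eq:weights}, (i) and (iii),
\[
5\theta\Delta\le c(D_0)+\Ex\,c(D_1)\le3\theta\Delta+2Q/\theta .
\]
Thus the value of \eqref{eq:sdp} is at least $\Delta\theta^2$. The program is strictly feasible, so its dual attains the same value. That is, there is a vector $p\ge0$ with
\begin{equation}\label{eq:p}
\sum_ip_i\ge\Delta\theta^2,\qquad(L-\diag(p))[\Ball_r(v)]\succeq0\ \ \forall v .
\end{equation}
The diagonal entries show that $p_i\le d_i$.

\textit{The locally stable matrix.} Let $M=\diag(m)$ and $\Psi=\diag(\ee^{\psi_i})$, and define
\begin{align*}
A'&=I+\Delta^{-1}M^{-1/2}\big(F-\diag(d-p)\big)M^{-1/2},\\
A&=\Psi^{-1}A'\Psi .
\end{align*}
Put $a_e=\omega(s_e)\ee^{-s_e}$, which lies in $[\theta,1]$ by (iii) and \eqref{eq:gauge}. The nonzero entries of $A$ are
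\[
A_{ii}=1-\frac{d_i-p_i}{\Delta m_i},\qquad
A_{ij}=\frac{c_ea_e}{\Delta\sqrt{m_im_j}}\quad(e\in H),
\]
and all lie in $[0,1]$. By \eqref{eq:p}, $x^\top A'x\le|x|^2$ for every $x$ supported in a ball of radius $r$. Taking $x$ to be a Perron vector of $A'[\Ball_r(v)]$ gives $\rho(A'[\Ball_r(v)])\le1$. Diagonal similarity preserves this, so $A$ is $r$-locally stable. In the bidirected case it is symmetric.

\textit{Comparison with a stable matrix.} Put $\bar\mu_i=m_i+\sum_{j:(j,i)\in\Edges}m_j$. These numbers sum to at most $1+\Delta\le2\Delta$. Let $\mu$ be their normalization. Fix $B\in\Stab$ and set $\delta=\Delta^2\sum_i\bar\mu_i|B_i-A_i|^2$, so that
\begin{equation}\label{eq:normalize}
\sum_i\mu_i|B_i-A_i|^2\ge\delta/(2\Delta^3).
\end{equation}
Define $q_i$ and $g_e\ge0$ by
\[
B_{ii}=1-\frac{q_i}{\Delta m_i},\qquad
B_{ij}=\frac{c_eg_e}{\Delta\sqrt{m_im_j}}\quad(e\in H).
\]
Since $\bar\mu_i\ge m_i$, and $\bar\mu_ic_e\ge m_im_j$ for each edge,
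\begin{equation}\label{eq:delta}
\sum_{e\in H}c_e(g_e-a_e)^2+\sum_i\frac{(q_i-d_i+p_i)^2}{m_i}\le\delta .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:p},
\begin{equation}\label{eq:q}
\sum_iq_i\le f(H)-\Delta\theta^2+\sqrt\delta .
\end{equation}

Choose $z>0$ with $z^\top B<z^\top$. Define
\[
\varphi_i=\log(z_i/\sqrt{m_i})-\psi_i,\quad u_e=\varphi_i-\varphi_j,\quad k_e=g_e/a_e .
\]
Multiply the $j$th inequality of $z^\top B<z^\top$ by $\Delta m_j/z_j$, and drop the nonnegative terms from edges outside $H$. Since $c_eg_e\ee^{s_e}=f_ek_e$, this gives
\[
\sum_{e\in H\text{ leaving }j}f_ek_e\ee^{u_e}\le q_j .
\]
Summing over $j$ and using \eqref{eq:q}, we obtain
\begin{equation}\label{eq:key}
\Delta\theta^2\le\sqrt\delta+Z,\qquad Z=\sum_{e\in H}f_e\big(1-k_e\ee^{u_e}\big).
\end{equation}
It remains to bound $Z$ in terms of $\delta$.

\textit{The bidirected bound.} Here $f_e=c_e$, $a_e=1$ and $k_e=g_e$. For opposite edges $e,\bar e$ we have $u_{\bar e}=-u_e$, so
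\begin{align*}
2-g_e\ee^{u_e}-g_{\bar e}\ee^{u_{\bar e}}&\le2-2\min\{g_e,g_{\bar e}\}\\
&\le2|g_e-1|+2|g_{\bar e}-1| .
\end{align*}
Hence $Z\le2\sum_ec_e|g_e-1|\le\sqrt{2\Delta\delta}$ by \eqref{eq:weights} and \eqref{eq:delta}. Now \eqref{eq:key} gives $\Delta\theta^2\le3\sqrt{\Delta\delta}$, that is, $\delta\ge\Delta\theta^4/9$. The claim follows from \eqref{eq:normalize}.

\textit{The general bound.} Let $D=\{e\in H:k_e<1/2\}$. On $D$ we have $|g_e-a_e|>\theta/2$, so $c(D)\le4\delta/\theta^2$. These edges contribute at most $c(D)$ to $Z$.

For $k\ge1/2$ we have $k\ee^u+1/k\ge2\ee^{u/2}$ and $1/k\le1+2|k-1|$. Therefore
\[
1-k\ee^u\le2(1-\ee^{u/2})+2|k-1| .
\]
Use this on $H\setminus D$, and apply (iv) to $\varphi/2$:
\begin{equation}\label{eq:Z}
Z\le\Big(1+\frac{2\lambda}\theta\Big)c(D)+2\sum_{e\in H}f_e|k_e-1| .
\end{equation}
For $s\le\lambda$ we have $\ee^{2s}\le1+s_+/\theta$. On $[0,\lambda]$ this follows from convexity, since $\ee^{2\lambda}=1/\theta$ and $\lambda\ge1$. Thus (iii) and \eqref{eq:weights} give $\sum_{e\in H}c_e\ee^{2s_e}\le\Delta$. By Cauchy--Schwarz and \eqref{eq:delta},
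\[
\sum_{e\in H}f_e|k_e-1|=\sum_{e\in H}c_e\ee^{s_e}|g_e-a_e|\le\sqrt{\Delta\delta}.
\]
Substituting in \eqref{eq:Z} and \eqref{eq:key} yields
\[
\Delta\theta^2\le3\sqrt{\Delta\delta}+12\lambda\delta/\theta^3 .
\]
If $\delta<\Delta\theta^5/(24\lambda)$, both terms on the right are less than $\Delta\theta^2/2$, because $\theta\le1/15$ and $\lambda\ge1$. Hence $\delta\ge\Delta\theta^5/(24\lambda)$, and \eqref{eq:normalize} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tree}}\label{app:tree}

Put $\gamma=\cos(\pi/(r+2))$. We first show that every nonnegative $P$ conforming to a tree satisfies
\begin{equation}\label{eq:ims}
\gamma\,\rho(P)\le\rho_r:=\max_v\rho(P[\Ball_r(v)]).
\end{equation}
The argument is a discrete form of the IMS localization formula \cite{cycon}.

On a tree, the characteristic polynomial of any principal submatrix depends only on the diagonal entries and the products $P_{ij}P_{ji}$. Replacing $P_{ij}$ by $\sqrt{P_{ij}P_{ji}}$, we may assume $P$ is symmetric. Let $x\ge0$ be a unit Perron vector. Root the tree and let $\ell(i)$ be the depth of $i$. Define
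\[
w(k)=\sqrt{\frac2{r+2}}\,\sin\frac{\pi k}{r+2}\qquad(1\le k\le r+1),
\]
and $w(k)=0$ for other integers. Then $\sum_kw(k)^2=1$ and $\sum_kw(k)w(k+1)=\gamma$.

The vector with entries $x^{(k)}_i=w(\ell(i)-k)x_i$ is supported on $r+1$ consecutive levels. Each connected component of these levels lies within distance $r$ of its top node. Hence $(x^{(k)})^\top Px^{(k)}\le\rho_r|x^{(k)}|^2$. Summing over $k\in\mathbb Z$ gives
\[
\sum_iP_{ii}x_i^2+\gamma\sum_{i\ne j}P_{ij}x_ix_j\le\rho_r ,
\]
which implies \eqref{eq:ims}.

Now let $P$ be $\uA$ with the rows of the nodes that fail the test set to zero, so that $\hat A=\gamma P$. If a ball of radius $r$ contains no node that passes, then $P$ vanishes on it. Otherwise the ball lies in $\Ball_{2r}(i)$ for a node $i$ that passes. Thus $\rho_r<1$, and \eqref{eq:ims} proves safety.

For $A\in\Stab_1$, node $i$ passes on the event \eqref{eq:below} with $S=\Ball_{2r}(i)$. Letting $T\to\infty$ gives $b_{2r}(\G)\le(\Delta+1)(1-\gamma)^2$. Finally, $1-\gamma\le\pi^2/(2(r+2)^2)$. \hfill$\square$

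\subsection{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\textit{Upper bounds in (a)--(c).} We use two known decomposition theorems. Given nonnegative edge weights and $r\ge1$, the nodes of an undirected graph can be partitioned into sets of diameter at most $r$, measured in the whole graph, so that the edges between different sets carry a fraction $O(r^{-1}\log N)$ of the weight \cite{bartal}. For planar graphs the fraction can be made $O(1/r)$ \cite{kpr}. The edges between different sets form an $r$-cut, so \eqref{eq:dual} gives the same bounds on $\beta_r$.

Now use $b_r\le b_{2\lfloor r/2\rfloor}$, together with Proposition \ref{prop:tree} for (a) and Theorem \ref{thm:main}(a) for (b) and (c). The zero estimator gives $b_r\le\Delta+1$, which covers $r=1$ and the minimum in (c).

\textit{Lower bound in (a).} The bidirected path on $2r+2$ nodes is strongly connected and lies in no ball of radius $r$. Every $r$-cut is therefore nonempty, and $\beta_r\ge1/(4r+2)$. Apply Theorem \ref{thm:main}(c).

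\textit{Lower bound in (b).} Take the bidirected ring on $2r+2$ nodes and let $H$ be its clockwise edges. Proposition \ref{prop:cycles} gives $b_r\ge1/(32(r+1))$.

\textit{Lower bound in (c).} The construction of \cite{lps} with $p=5$ gives $6$-regular graphs $X$ with girth at least $c_1\log n$ and second largest adjacency eigenvalue at most $2\sqrt5$. Here $c_1>0$ is absolute, and the orders $n$ form an unbounded sequence of even numbers with bounded consecutive ratios.

Orient $X$ along an Euler circuit. In any linear order of its nodes, the eigenvalue bound shows that at least $(6-2\sqrt5)n/4$ edges join the first half to the second. Exactly half of these point backwards. Hence at least $n/6$ edges must be deleted to make $X$ acyclic.

Form $\G$ by replacing each edge of $X$ with a directed path of length
\[
\ell=\lceil(2r+2)/(c_1\log n)\rceil .
\]
It has at most $3n\ell$ nodes. Its undirected girth exceeds $2r+1$, so every ball of radius $r$ induces a tree.

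Suppose a node set meets all directed cycles of $\G$. Replace each subdivision node in it by the corresponding edge of $X$, and each original node by its three outgoing edges. The resulting edges meet all directed cycles of $X$. The node set therefore has at least $n/18$ elements, and Proposition \ref{prop:cycles} with $H=\Edges$ gives $b_r(\G)\ge1/(864\ell)$.

Choose $n=\Theta(N^{1/4})$. For $r\le\sqrt N$ and $N$ large we have $3n\ell\le N$, and $1/\ell=\Omega(\min\{1,r^{-1}\log N\})$.

\textit{Part (d).} For $r\le\log_\Delta(N/2)$, every ball has at most $(1+\Delta/2)^r\le N/2$ nodes. Given an $r$-cut $D$, at least $hN$ edges of $\G$ therefore join different strongly connected components of $(\Nodes,\Edges\setminus D)$. They occur in opposite pairs, and $D$ contains at least one edge of each pair. So $|D|\ge hN/2$. As $|\Edges|\le\Delta N/2$, \eqref{eq:dual} gives $\beta_r\ge h/\Delta$, and Theorem \ref{thm:main}(c) applies.

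Finally, each ball with at most $N/2$ nodes grows by a factor of at least $1+h/\Delta$ when its radius increases by one. The diameter of $\G$ is thus $O(h^{-1}\log N)$. At that radius the empty set is a cut, and Theorem \ref{thm:main}(a) gives a zero floor with twice as many rounds. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{revay} M.~Revay, J.~Umenberger, and I.~R. Manchester, ``Distributed identification of contracting and/or monotone network dynamics,'' arXiv:2107.14309, 2021.

\bibitem{haber} A.~Haber and M.~Verhaegen, ``Subspace identification of large-scale interconnected systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

\bibitem{matni} N.~Matni and A.~Rantzer, ``Low-rank and low-order decompositions for local system identification,'' arXiv:1403.7175, 2014.

\bibitem{maciejowski} J.~M. Maciejowski, ``Guaranteed stability with subspace methods,'' \emph{Systems Control Lett.}, vol.~26, 1995.

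\bibitem{lacy} S.~L. Lacy and D.~S. Bernstein, ``Subspace identification with guaranteed stability using constrained optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~48, 2003.

\bibitem{rantzer} A.~Rantzer, ``Distributed control of positive systems,'' arXiv:1203.0047, 2012.

\bibitem{umenberger} J.~Umenberger and I.~R. Manchester, ``Scalable identification of stable positive systems,'' in \emph{Proc. IEEE CDC}, 2016.

\bibitem{ravasio} D.~Ravasio, C.~Sbardi, Y.~Li, M.~Farina, and A.~Ballarino, ``Physics-informed structured learning of a class of recurrent neural networks with guaranteed properties,'' arXiv:2603.25574, 2026.

\bibitem{malladi} S.~Malladi and N.~Monshizadeh, ``Distributed stability certification and control from local data,'' arXiv:2603.10812, 2026.

\bibitem{linial} N.~Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol.~21, 1992.

\bibitem{langbort} C.~Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.

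\bibitem{farokhi} F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{kpr} P.~Klein, S.~A. Plotkin, and S.~Rao, ``Excluded minors, network decomposition, and multicommodity flow,'' in \emph{Proc. ACM STOC}, 1993.

\bibitem{bartal} Y.~Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' in \emph{Proc. IEEE FOCS}, 1996.

\bibitem{bnw} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen, ``Negative-weight single-source shortest paths in near-linear time,'' in \emph{Proc. IEEE FOCS}, 2022.

\bibitem{bfhl} K.~Bringmann, N.~Fischer, B.~Haeupler, and R.~Latypov, ``Near-optimal directed low-diameter decompositions,'' arXiv:2502.05687, 2025.

\bibitem{ctwy} X.~Chen, R.~Tessera, X.~Wang, and G.~Yu, ``Metric sparsification and operator norm localization,'' \emph{Adv. Math.}, vol.~218, 2008.

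\bibitem{sako} H.~Sako, ``Property A and the operator norm localization property for discrete metric spaces,'' \emph{J. Reine Angew. Math.}, vol.~690, 2014.

\bibitem{elek} G.~Elek and \'A.~Tim\'ar, ``Strong almost finiteness,'' arXiv:2308.14554, 2023.

\bibitem{ltw} L.~C. Lau, K.~C. Tung, and R.~Wang, ``Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues,'' arXiv:2211.09776, 2022.

\bibitem{berman} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{bollobas} B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, 1988.

\bibitem{eaves} B.~C. Eaves, A.~J. Hoffman, U.~G. Rothblum, and H.~Schneider, ``Line-sum-symmetric scalings of square nonnegative matrices,'' \emph{Math. Programming Stud.}, vol.~25, 1985.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, 2002.

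\bibitem{cycon} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}. Springer, 1987.

\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, 1988.

\end{thebibliography}

\end{document}
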